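\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathcal{R}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hL}{\hat L}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Sharp Optimistic Rates for Learning with a Smooth Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an $H$-smooth loss with values in $[0,b]$ and any hypothesis class with
worst-case Rademacher complexity $\Rad$ and optimal risk $L^*$, we show that
empirical risk minimization has excess risk
$O(\sqrt{HL^*}\,\Rad\Lambda+H\Rad^2\Lambda^2)$ plus the usual confidence terms,
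where $\Lambda=\log(e+\min\{n,b/(L^*+H\Rad^2)\})$. The bound of Srebro,
Sridharan and Tewari has $\log^{3/2}n$ in place of $\Lambda$. We prove that
both of our terms are optimal up to constants, for every proper learner and
already for the squared loss. In the separable case the correct worst-case
factor is therefore $\log^2 n$. For a family of losses that includes the squared
and logistic losses, we also give an improper learner whose expected excess
risk is $O(\sqrt{HL^*}\,\Rad+H\Rad^2)$, with no logarithm and no dependence
on $b$.
\end{abstract}

\section{Introduction}

Let $\cH$ be a class of real functions on a set $\cX$ and let $\phi(t,y)$ be a
non-negative loss. Given independent copies $z_i=(x_i,y_i)$, $i\le n$, of a pair
$(X,Y)$, the risk and the empirical risk of a predictor are
\[
L(h)=\E\,\phi(h(X),Y),\qquad \hL(h)=\frac1n\sum_{i=1}^n\phi(h(x_i),y_i).
\]
We compare the risk of an empirical risk minimizer (ERM) $\hat h$ over $\cH$
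with $L^*=\inf_{h\in\cH}L(h)$.

Call the loss $H$-smooth if its derivative $\phi'$ in $t$ is $H$-Lipschitz on
$\R$. For bounded smooth losses, the main theorem of Srebro, Sridharan and
Tewari \cite{SST} states, with confidence terms omitted, that
\begin{equation}\label{eq:sst}
L(\hat h)-L^*=O\Big(\sqrt{HL^*}\,\Rad\log^{3/2}n+H\Rad^2\log^3n\Big),
\end{equation}
where $\Rad$ is the worst-case Rademacher complexity of $\cH$. When
$\Rad\asymp n^{-1/2}$, this ``optimistic'' rate moves from about $n^{-1/2}$ to
about $n^{-1}$ as $L^*$ decreases. Smaller logarithmic factors are known for
special classes and distributions, but to our knowledge \eqref{eq:sst} has not
been improved in general. Binary classes show that one factor of $\log n$ is
needed in the second term.

This leaves two questions. The first is the true size of the logarithmic factor
for ERM. In Section~\ref{sec:erm} we prove that, for a loss bounded by $b$,
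\begin{equation}\label{eq:new}
L(\hat h)-L^*=O\Big(\sqrt{HL^*}\,\Rad\Lambda+H\Rad^2\Lambda^2\Big),\qquad
\Lambda=\log\Big(e+\min\Big\{n,\frac{b}{L^*+H\Rad^2}\Big\}\Big).
\end{equation}
The exponents $3/2$ and $3$ drop to $1$ and $2$, and when $L^*/b$ is fixed and
positive the factor does not grow with $n$ at all. In Section~\ref{sec:tight} we
prove a matching lower bound for every \emph{proper} learner, that is, every
learner that outputs a member of $\cH$. In particular, the single logarithm of
the binary case does not suffice for real-valued classes.

The second question is whether some other learner can avoid the logarithms. In
Section~\ref{sec:improper} we show that, in expectation, an improper learner can
do so over any class, for losses such as the squared and logistic losses.
Section~\ref{sec:margin} derives a margin bound with one logarithm in place of
three. The appendices contain the covering argument behind \eqref{eq:new}.

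\section{Empirical Risk Minimization}\label{sec:erm}

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs, and
\[
\Rad=\Rad(\cH)=\sup_{x_1,\dots,x_n\in\cX}\E\sup_{h\in\cH}
\frac1n\Big|\sum_{i=1}^n\sigma_ih(x_i)\Big|
\]
is assumed finite. Classes are countable, to avoid questions of measurability.
The letters $C,c$ denote positive absolute constants that may change from line
to line. We write $Pf$ and $P_nf$ for the true and empirical means of $f$, and
$f_h(x,y)=\phi(h(x),y)$. For nonempty $V\subset\R^n$ let
$w(V)=\E\sup_{v\in V}\ip{\sigma}{v}$, and put $w(\emptyset)=0$. Besides
symmetrization, we use three standard facts.

\begin{itemize}
\item[(F1)] \emph{Contraction} \cite[Section 4.2]{LT}. Applying a $1$-Lipschitz
map $\psi_i$ to the $i$th coordinate, for each $i$, does not increase $w(V)$.
\item[(F2)] \emph{Unions.} If $V=V_1\cup\dots\cup V_N$ has Euclidean diameter at
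most $d$, then $w(V)\le\max_a w(V_a)+Cd\sqrt{\log N}$. Indeed, translate $V$ so
that it contains $0$. By convex concentration \cite[Theorem 6.10]{BLM}, each
$\sup_{v\in V_a}\ip{\sigma}{v}$ exceeds its mean by $s$ with probability at most
$e^{-s^2/(8d^2)}$. Now take a union bound and integrate.
\item[(F3)] \emph{Talagrand's inequality} \cite{Bousquet}. Suppose $|g|\le M$
and $Pg^2\le v$ for all $g$ in a class, and let $Z=\sup_g(P_n-P)g$. Then
$Z\le2\E Z+C(\sqrt{vx/n}+Mx/n)$ with probability at least $1-e^{-x}$.
\end{itemize}

Because $\Rad$ is a supremum over all samples, it also controls shorter and
weighted sums. The proof repeats sample points, as in the appendix of
\cite{SST}.

\begin{lemma}\label{lem:weights}
For all $m\le n$, $x_1,\dots,x_m\in\cX$ and $a\in\R^m$,
\[
\E\sup_{h\in\cH}\sum_{i=1}^m\sigma_ia_ih(x_i)\le\sqrt{8n}\,\Rad\|a\|_2 .
\]
\end{lemma}
\begin{proof}
Assume $\|a\|_2=1$ and list $x_i$ exactly $q_i=\lceil na_i^2\rceil$ times. The
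list splits into two lists of at most $n$ points, and padding a list can only
increase the expected supremum of its signed sum. So the expected supremum for
the whole list is at most $2n\Rad$. The signs attached to $x_i$ add up to a
symmetric variable $S_i$, and $\E|S_i|\ge\sqrt{q_i/2}\ge\sqrt{n/2}\,|a_i|$ by
Khintchine's inequality. Write $S_i$ as $\sigma_i|S_i|$ in distribution.
Jensen's inequality and (F1) give
$\sqrt{n/2}\;\E\sup_h\sum_i\sigma_ia_ih(x_i)\le2n\Rad$.
\end{proof}

Smoothness enters through the self-bounding property used in \cite{SST}. From
$0\le\phi(t-\phi'(t,y)/H,y)\le\phi(t,y)-\phi'(t,y)^2/(2H)$ we get
\begin{equation}\label{eq:self}
\phi'(t,y)^2\le2H\phi(t,y),
\end{equation}
so $\sqrt{\phi(\cdot,y)}$ is $\sqrt{H/2}$-Lipschitz. Fix any positive number
$\eps\ge\sqrt H\,\Rad$ and put $\tau=2\sqrt n\,\eps$. By
Lemma~\ref{lem:weights} and (F1), for all $m\le n$ and all $z_1,\dots,z_m$,
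\begin{equation}\label{eq:reg}
\E\sup_{h\in\cH}\sum_{i=1}^m\sigma_i\sqrt{f_h(z_i)}\le\tau\sqrt m .
\end{equation}
The case $m=1$ says that
\begin{equation}\label{eq:osc}
\big|\sqrt{f_h(z)}-\sqrt{f_{h'}(z)}\big|\le2\tau
\qquad\text{for all $z$ and all $h,h'\in\cH$.}
\end{equation}

Here is the intuition for the theorem. Among hypotheses with empirical risk at
most $r$, only about $\log(b/r)$ dyadic scales of the loss matter. Locating the
sample points at one scale costs the square root of a logarithm. All the scales
share the budget $r$, so by Cauchy--Schwarz adding them up costs only one more
such square root.

\begin{theorem}\label{thm:main}
Let $\phi$ be non-negative and $H$-smooth, with $f_h\le b$ for all $h\in\cH$.
Let $\eps\ge\sqrt H\,\Rad$ be positive, let $\delta\in(0,1)$, and define
\[
\Lambda(r)=\log\big(e+\min\{n,b/r\}\big),\qquad
\Delta(r)=\eps\,\Lambda(r+\eps^2)+\sqrt{\frac{b\log(2/\delta)}{n}} .
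\]
With probability at least $1-\delta$, every $h\in\cH$ satisfies
\begin{equation}\label{eq:root}
\Big|\sqrt{L(h)}-\sqrt{\hL(h)}\Big|\le C\Delta(L(h)).
\end{equation}
On the same event, every $h\in\cH$ and every ERM $\hat h$ satisfy
\begin{align}
L(h)&\le\hL(h)+C\Big(\sqrt{\hL(h)}\,\Delta(\hL(h))+\Delta(\hL(h))^2\Big),
\label{eq:unif}\\
L(\hat h)&\le L^*+C\Big(\sqrt{L^*}\,\Delta(L^*)+\Delta(L^*)^2\Big).
\label{eq:erm}
\end{align}
\end{theorem}

\begin{remark}
If $b$ bounds only the oscillation of each $\phi(\cdot,y)$, apply
\eqref{eq:erm} to $\phi(t,y)-\inf_s\phi(s,y)$. This changes neither the ERM nor
the excess risk, and does not increase $L^*$.
\end{remark}

As in \cite{SST}, the theorem rests on a bound for the local Rademacher
complexity \cite{BBM} of the loss class. For a fixed sample let
$V(r)=\{(f_h(z_i))_{i\le n}:h\in\cH,\ \hL(h)\le r\}$.

\begin{lemma}\label{lem:key}
Under the assumptions of Theorem~\ref{thm:main}, for every sample and every
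$r>0$,
\[
\tfrac1n\,w(V(r))\le C\eps\sqrt r\,\Lambda(r).
\]
\end{lemma}

\textit{Outline of the proof.} The full proof is in Appendices~\ref{app:cover}
and~\ref{app:key}. It has three steps.
\begin{enumerate}
\item If each loss vector has at most $k$ large coordinates, we find a small
family of sets of size at most $k$ such that one of them contains all but
$k/16$ of the slightly larger coordinates.
\item We bound the signed sum on such a set by \eqref{eq:reg} and recurse on the
remaining coordinates. This handles a single scale.
\item We group the loss vectors by how they divide their mass among the scales,
and add up the scales within each group.
\end{enumerate}

The passage from empirical to true risk is standard.

\begin{lemma}\label{lem:local}
Let $\cF$ be a nonempty, uniformly bounded class of non-negative functions with
$Pf\le r$. Suppose that for every sample and every $s\ge r$,
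\[
\tfrac1n\,w\big(\{(f(z_i))_{i\le n}:f\in\cF,\ P_nf\le s\}\big)\le\theta\sqrt s .
\]
Then both quantities $E_\pm=\E\sup_{f\in\cF}\pm(P_n-P)f$ are at most
$C(\theta\sqrt r+\theta^2)$.
\end{lemma}
\begin{proof}
Let $s=r+\sup_fP_nf$, so that $\E s\le2r+E_+$. Symmetrization and Jensen's
inequality give $E_\pm\le2\theta\sqrt{2r+E_+}$. Solve for $E_+$ and substitute.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Fix $h_0$ with $L(h_0)\le L^*+\eps^2$ and write $f_0=f_{h_0}$. Let
$r_0=\sup_hL(h)+\eps^2$ and $r_j=2^{-j}r_0$. We consider only those $j\ge0$ with
$r_j\ge L^*+\eps^2$. For these, the class $\cF_j=\{f_h:L(h)\le r_j\}$ contains
$f_0$. Put $\Lambda_j=\Lambda(r_j)$.

By \eqref{eq:osc}, $r_0\le2L(h_0)+8\tau^2+\eps^2\le35nr_j$. Also
$r_0\le b+r_j$. Hence $2^j\le\min\{35n,1+b/r_j\}$, and so
\begin{equation}\label{eq:j}
j\le C\Lambda_j .
\end{equation}
Since $\Lambda$ is non-increasing, Lemmas~\ref{lem:key} and~\ref{lem:local} give
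\[
\E\sup_{f\in\cF_j}\pm(P_n-P)(f-f_0)=\E\sup_{f\in\cF_j}\pm(P_n-P)f
\le C\big(\eps\Lambda_j\sqrt{r_j}+\eps^2\Lambda_j^2\big).
\]
By \eqref{eq:osc}, $|f-f_0|\le\min\{b,2\tau(\sqrt f+\sqrt{f_0})\}$. So for
$f\in\cF_j$,
\[
|f-f_0|\le\min\{b,4\tau\sqrt b\},\qquad
P(f-f_0)^2\le r_j\min\{2b,16\tau^2\}.
\]
Let $x=\log(8/\delta)$. Apply (F3) to $\pm(\cF_j-f_0)$ with parameter $x+j$, for
each $j$, and to the single functions $\pm f_0$ with parameter $x$. The total
failure probability is less than $\delta$. Outside the failure event, for all
$j$ and all $f\in\cF_j$,
\[
|(P_n-P)f|\le C\Big(\eps\Lambda_j\sqrt{r_j}+\eps^2\Lambda_j^2
+\sqrt{\frac{r_j(bx+\tau^2j)}n}+\frac{bx+\tau\sqrt b\,j}n\Big).
\]
Here $\tau^2/n=4\eps^2$ and $\tau\sqrt b\,j/n\le b/n+\eps^2j^2$. By
\eqref{eq:j}, the right side is at most $C(\sqrt{r_j}\,\Delta_j+\Delta_j^2)$,
where $\Delta_j=\eps\Lambda_j+\sqrt{b\log(2/\delta)/n}$.

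Given $h$, choose $j$ with $r_j/2<L(h)+\eps^2\le r_j$, and write
$\Delta=\Delta(L(h))$. Then $\Delta_j\le\Delta$ and $\eps\le\Delta$, so
\[
|L(h)-\hL(h)|\le C\big(\sqrt{L(h)}\,\Delta+\Delta^2\big).
\]
If $\sqrt{L(h)}\ge\Delta$, divide by $L(h)^{1/2}+\hL(h)^{1/2}$. Otherwise use
$|\sqrt p-\sqrt q|\le\sqrt{|p-q|}$. In both cases \eqref{eq:root} follows.

The function $\Delta(\cdot)$ is non-increasing. Inequality \eqref{eq:unif} is
trivial when $L(h)\le\hL(h)$, and otherwise it follows from \eqref{eq:root} and
$\Delta(L(h))\le\Delta(\hL(h))$. Finally, for every $h\in\cH$,
\[
\sqrt{L(\hat h)}\le\sqrt{\hL(h)}+C\Delta(L^*)\le\sqrt{L(h)}+2C\Delta(L^*).
\]
Taking the infimum over $h$ and squaring gives \eqref{eq:erm}.
\end{proof}

\subsection{Related Results}

\paragraph{Binary Classes}
For classes of VC dimension $d$, ERM has excess risk
$O(\sqrt{L^*d\log(1/L^*)/n}+d\log(n/d)/n)$. Hanneke, Larsen and Zhivotovskiy
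\cite{HLZ} showed that no proper learner improves the first term, and they
review the earlier lower bounds for the second. In the notation of
\eqref{eq:new}, these rates have $\sqrt\Lambda$ in place of $\Lambda$.
Mathiasen, Qian and Zhivotovskiy \cite{MQZ} removed the logarithms with an
improper learner. Theorem~\ref{thm:improper} is a counterpart for real-valued
classes, although it holds only in expectation.

\paragraph{Linear Classes and Restricted Isometries}
Bounds with a single logarithm are known for linear classes under uniform
convexity \cite{GMPT}. For Gaussian data, Zhou et al.\ \cite{ZKSS,ZDKS} obtained
bounds with no logarithm; they also emphasized the square-root form of
optimistic rates and the Lipschitz property of $\sqrt\phi$. For subsampled
Fourier matrices, Haviv and Regev \cite{HR}, following Bourgain \cite{Bourgain},
proved a restricted isometry bound that amounts to two logarithms beyond
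$\Rad^2$ for an $\ell_1$ ball. We borrow from these two papers the idea of
treating each range of magnitudes separately. Burstein, Iosevich and Krause
\cite{BIK} recently reduced the two logarithms to one at fixed distortion, using
entropic mirror descent on the $\ell_1$ ball. Their bound is better than ours in
that setting. Theorem~\ref{thm:lower} shows that it cannot extend to general
classes.

\paragraph{Covering Numbers}
The proof of \eqref{eq:sst} applies Dudley's integral to $\ell_\infty$ covers,
which are bounded through the fat-shattering dimension; see \cite{RV,AMMSW,AHMW}
for the present state of such bounds. This step is delicate. For three-valued
classes, the covering proposition quoted in the appendix of \cite{SST} would give
polynomial-size disambiguations of partial concept classes of VC dimension one,
which \cite{AHHM} rules out. Our proof uses neither $\ell_\infty$ covers nor the
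fat-shattering dimension. Its packing step identifies a function from a short
random sample, in the spirit of Maurey's empirical method and Haussler's packing
lemma \cite{Haussler}.

\section{Tightness for Proper Learners}\label{sec:tight}

Table~\ref{tab} compares the bounds. In this section we show that neither term of
\eqref{eq:new} can be improved.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}\hline
 & Factor on $\sqrt{HL^*}\,\Rad$ & Factor on $H\Rad^2$\\ \hline
ERM, upper bound of \cite{SST} & $\log^{3/2}n$ & $\log^3n$\\
ERM, upper bound (Theorem~\ref{thm:main}) & $\Lambda$ & $\Lambda^2$\\
Any proper learner, lower bound (Theorem~\ref{thm:lower}) & $\Lambda$ & $\Lambda^2$\\
Improper, squared or logistic loss (Theorem~\ref{thm:improper}) & $1$ & $1$\\ \hline
\end{tabular}
\caption{Logarithmic factors in the excess risk, up to constants, with $\Lambda$
as in \eqref{eq:new}.}\label{tab}
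\end{table}

\begin{theorem}\label{thm:lower}
Let $\phi(t,y)=(t-y)^2$. Let $\rho\ge n^{-1/2}$ and $\ell\ge0$ satisfy
$\ell+\rho^2\le2^{-42}$. There is a finite class $\cH$ of $[0,1]$-valued
functions with $\Rad(\cH)\le\rho$ and the following property. For every proper,
possibly randomized, learner $\hat h$ there is a distribution with $Y=0$ and
$L^*=\ell$ under which, with probability at least $1/2$,
\[
L(\hat h)-L^*\ge c\Big(\sqrt\ell\,\rho\log\frac1{\ell+\rho^2}
+\rho^2\log^2\frac1{\ell+\rho^2}\Big).
\]
\end{theorem}

This matches \eqref{eq:erm} with $H=2$, $b=1$, $\eps=\sqrt2\rho$ and constant
$\delta$. When $\ell+\rho^2>2^{-42}$, the logarithm in the upper bound is already
a constant. The choice $\rho=n^{-1/2}$, $\ell=0$ gives a class with
$\Rad^2\le1/n$ on which proper learning has separable rate $(\log^2n)/n$.

At a single scale, a proper learner loses one logarithm because many points are
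undersampled by chance. We want this to happen at $J$ scales at once. Adding up
$J$ unrelated classes would multiply both the risk and $\Rad^2$ by $J$, and gain
nothing. We instead make the support at each scale encode the choices at all
larger scales, through error-correcting codes. A function that adapts to random
signs at one scale then loses control of its support at the smaller scales.

\paragraph{A class with many scales and bounded complexity}
Fix an integer $J\ge1$, and put $N=2^{8J}$ and $d_l=J4^l$ for $1\le l\le J$. A
\emph{slot} is a pair $(l,i)$ with $1\le i\le d_l$. There are
$S=\sum_ld_l\le8^J$ slots. A \emph{path} $u=(u_{l,i})$ assigns a symbol of $[N]$
to each slot. Its \emph{prefix} $u_{\le j}$ of length $j$ consists of the symbols
with $l\le j$.

For each $l$ and each $s\in\{1,2,4,\dots\}$ with $s<l$, let
$Q_s=\lceil2^{s+2}N^{2^{1-s}}\rceil$. Choose a map $c_{l,s}$ from prefixes of
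length $l-s$ to $[Q_s]^{d_l}$ such that the words of distinct prefixes agree in
fewer than $g=2^{-s}d_l$ positions. The greedy Gilbert--Varshamov argument
provides one. Indeed, the number of prefixes is at most
$N^{2d_{l-s}}=(N^{2^{1-s}})^g$. Each chosen word excludes a fraction at most
$\binom{d_l}{g}Q_s^{-g}\le(e2^s/Q_s)^g$ of all words. The product of these two
numbers is at most $(e/4)^g<1$.

Let $\Omega$ be the set of all tuples $(l,i,a,(q_s)_s)$, where $(l,i)$ is a slot,
$a\in[N]$, and $q_s\in[Q_s]$ for each power of two $s<l$. Since
$Q_s\le2^{4s}N^{2^{1-s}}$ and $\sum_ss\le2J$, we have $\prod_sQ_s\le2^{8J}N^2$.
Therefore
\begin{equation}\label{eq:size}
SN\le|\Omega|\le2^{35J}.
\end{equation}
A path selects one point of $\Omega$ in each slot, and so defines a function
$F_u:\Omega\to[0,1]$:
\[
\omega_{l,i}(u)=\big(l,i,u_{l,i},(c_{l,s}(u_{\le l-s})_i)_s\big),\qquad
v_l(u)=\frac1{\sqrt{d_l}}\sum_{i=1}^{d_l}\mathbf 1_{\{\omega_{l,i}(u)\}},\qquad
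F_u=\sum_{l=1}^Jv_l(u).
\]
Each $v_l(u)$ is a non-negative unit vector of $\R^\Omega$ that depends only on
$u_{\le l}$. Vectors with different $l$ have disjoint supports. Moreover,
\begin{equation}\label{eq:overlap}
u_{\le j}\ne u'_{\le j}\ \text{ and }\ l\ge j
\quad\Longrightarrow\quad \ip{v_l(u)}{v_l(u')}\le2^{-(l-j)/2}.
\end{equation}
For $l=j$ this is trivial. For $l>j$, use the code $c_{l,s}$ with $s$ the largest
power of two not exceeding $l-j$.

\begin{lemma}\label{lem:tree}
For any $m$ and any $x_1,\dots,x_m\in\Omega$, we have
$\E\max_u\big|\sum_{i=1}^m\sigma_iF_u(x_i)\big|\le5\sqrt m$.
\end{lemma}
\begin{proof}
Let $\xi_\omega=\sum_{i:x_i=\omega}\sigma_i$. These variables are independent and
symmetric, and $\E\|\xi\|_2\le\sqrt m$. After conditioning on their absolute
values, it suffices to show that $\E\max_u|\ip{\sigma\alpha}{F_u}|\le5$ for every
non-negative unit vector $\alpha\in\R^\Omega$, where
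$\sigma\alpha=(\sigma_\omega\alpha_\omega)_\omega$.

Call a prefix $z$ of length $j\ge1$ \emph{heavy} if it extends to a path $u$
whose tail $g_z=\sum_{l\ge j}v_l(u)$ has $\ip{\alpha}{g_z}>3$. Fix one such tail
for each heavy $z$. Let $M$ be the number of heavy prefixes with no longer heavy
extension. We bound $M$ as in the proof of the Johnson bound. None of these $M$
prefixes extends another, so by \eqref{eq:overlap} any two of their tails have
inner product at most $\sum_{i\ge0}2^{-i/2}<4$. Also $\|g_z\|_2^2\le J$. Summing
the $M$ tails,
\[
9M^2\le\Big\|\sum_zg_z\Big\|_2^2\le MJ+4M^2 .
\]
So $M\le J$, and there are at most $J$ heavy prefixes of each length.

Now take any path $u$. If it has a prefix that is not heavy, let $j$ be the
length of the shortest one. The levels $l\ge j$ then contribute at most $3$ to
$|\ip{\sigma\alpha}{F_u}|$, whatever the signs. At every other level $l$ the
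prefix $u_{\le l}$ is heavy. Hence
\[
\max_u|\ip{\sigma\alpha}{F_u}|\le3+\sum_{l=1}^J\
\max_{z\text{ heavy of length }l}|\ip{\sigma\alpha}{v_l(z)}|,
\]
where an empty maximum is $0$. Each signed sum at level $l$ has a coefficient
vector of Euclidean norm at most $d_l^{-1/2}$. By the sub-Gaussian maximal
inequality, the $l$th term has mean at most
$\sqrt{2\log(2J)/d_l}\le\sqrt2\cdot2^{-l}$. The total is at most $3+\sqrt2$.
\end{proof}

To hide the best hypothesis we lower the probability of its support, as is done
for binary classes in \cite{HLZ}. A second moment computation shows that the
learner cannot find it.

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
\emph{The class.} Put
\[
J=\Big\lfloor\frac1{42}\log_2\frac1{\ell+\rho^2}\Big\rfloor\ge1,\qquad
G=\lfloor n\rho^2\rfloor\ge1,\qquad \kappa=\frac{GJ^2}{25n}.
\]
Let $\cX=([G]\times\Omega)\cup\{\circ\}$. For each tuple of paths
$\mathbf u=(u^1,\dots,u^G)$, let $h_{\mathbf u}(k,\omega)=F_{u^k}(\omega)/5$ and
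$h_{\mathbf u}(\circ)=0$. These functions form $\cH$. If a sample has $n_k$
points in the $k$th copy of $\Omega$, Lemma~\ref{lem:tree} bounds its Rademacher
average by $\frac1n\sum_k\sqrt{n_k}\le\sqrt{G/n}\le\rho$.

\emph{The distributions.} Let $\beta\in(0,1]$ solve
$\kappa(1-\beta)/\beta^2=\ell$, and put $p=J/(n\beta^2)$. Considering the cases
$\beta\ge1/2$ and $\beta<1/2$ shows that $\kappa/\beta^2\le4\kappa+2\ell$. By
\eqref{eq:size},
\begin{equation}\label{eq:mass}
pG|\Omega|=\frac{25\kappa}{J\beta^2}|\Omega|\le(4J\rho^2+50\ell)\,2^{35J}
\le2^{41J}(\ell+\rho^2)\le\frac12 .
\end{equation}
Let $P_{\mathbf u}$ give mass $(1-\beta)p$ to each point in the support of
$h_{\mathbf u}$, mass $p$ to every other point of $[G]\times\Omega$, and the
remaining mass to $\circ$. Under $P_{\mathbf u}$, with $Y=0$,
\begin{equation}\label{eq:risk}
L(h_{\mathbf u'})=\ell+\frac\kappa\beta\big(1-\mu(\mathbf u,\mathbf u')\big),
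\qquad
\mu(\mathbf u,\mathbf u')=\sum_{k,l,i}
\frac{\mathbf 1\{\omega_{l,i}(u^k)=\omega_{l,i}(u'^k)\}}{GJd_l}.
\end{equation}
The weights $1/(GJd_l)$ sum to one, so $L^*=\ell$.

\emph{No symbol can be guessed.} Draw $\mathbf u$ uniformly, draw the sample from
$P_{\mathbf u}^n$, and let $h_{\hat{\mathbf u}}$ be the learner's output. Fix
$k,l,i$. We claim that $\Pr(\hat u^k_{l,i}=u^k_{l,i})\le1/3$.

Condition on all paths except $u=u^k$, and write $P_u$ for $P_{\mathbf u}$. Let
$P_0$ be defined like $P_u$, but with mass $p$ on every point of copy $k$. Then
$P_u\ll P_0$ and $P_0(\circ)\ge1/2$. The difference $P_u-P_0$ equals $-\beta p$
on $S$ points, equals $\beta pS$ at $\circ$, and vanishes elsewhere. Let
$I(u,u')$ count the slots in which $u$ and $u'$ have the same symbol. By
\eqref{eq:size} and \eqref{eq:mass}, $2pS^2\le S/N\le1$. Therefore
\[
\E_{P_0}\Big[\frac{dP_u}{dP_0}\frac{dP_{u'}}{dP_0}\Big]
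\le1+\beta^2pI(u,u')+2\beta^2p^2S^2\le1+\frac Jn\big(I(u,u')+1\big).
\]
For $a\in[N]$, let $\bar P_a$ be the average of $P_u^n$ over the paths with
$u_{l,i}=a$. Two independent such paths agree in slot $(l,i)$, and they agree in
each other slot independently with probability $1/N$. Since $e^JS\le N$,
\[
\E_{P_0^n}\Big(\frac{d\bar P_a}{dP_0^n}\Big)^2\le\E_{u,u'}e^{J(I(u,u')+1)}
\le e^{2J}(1+e^J/N)^S\le e^{3J}.
\]
Let $\pi_a$ be the probability that $\hat u^k_{l,i}=a$ when the sample is drawn
from $P_0^n$. Two applications of Cauchy--Schwarz prove the claim:
\[
\Pr(\hat u^k_{l,i}=u^k_{l,i})\le\frac1N\sum_{a}\sqrt{e^{3J}\pi_a}
\le\sqrt{e^{3J}/N}\le\frac13 .
\]

\emph{Conclusion.} Equal points have equal symbols, so
$\E\,\mu(\mathbf u,\hat{\mathbf u})\le1/3$. By Markov's inequality there is a
fixed $\mathbf u$ for which $\mu\le2/3$ with probability at least $1/2$. On this
event \eqref{eq:risk} gives
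\[
L(\hat h)-L^*\ge\frac{\kappa}{3\beta}\ge\frac13\max\{\kappa,\sqrt{\kappa\ell}\}.
\]
It remains to note that $\kappa\ge\rho^2J^2/50$ and
$J\ge c\log(1/(\ell+\rho^2))$.
\end{proof}

\section{Improper Learning without Logarithmic Factors}\label{sec:improper}

We now allow predictors outside $\cH$, and consider non-negative $H$-smooth
losses of the form
\begin{equation}\label{eq:glm}
\phi(t,y)=\Psi(t)-t\,\theta(y)+\zeta(y).
\end{equation}
The squared loss has this form. So does the logistic loss, since
$\log(1+e^{-yt})=\log(2\cosh(t/2))-yt/2$ for $y=\pm1$. For such losses the
remainder of the linear approximation does not involve the label:
\begin{equation}\label{eq:breg}
\phi(t,y)=\phi(s,y)+\phi'(s,y)(t-s)+B(t,s),\qquad
B(t,s)=\Psi(t)-\Psi(s)-\Psi'(s)(t-s).
\end{equation}
We can thus evaluate the remainder at the test point itself. Only the linear term
has to be estimated, and Lemma~\ref{lem:weights} controls it with no logarithm.
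Putting the test point into the objective is an idea of Vovk \cite{Vovk} and
Azoury and Warmuth \cite{AW}. Correcting a predictor repeatedly on fresh batches
resembles the golfing scheme of Gross \cite{Gross}.

\paragraph{One correction step}
We are given a predictor $g$, labeled examples $(x_i,y_i)_{i\le m}$, and further
points $x_1',\dots,x_{m-1}'$. To predict at $x$, set $x_m'=x$ and
\[
\Gamma(h)=\sum_{i=1}^m\phi'(g(x_i),y_i)\,h(x_i)
+\sum_{i=1}^mB\big(h(x_i'),g(x_i')\big).
\]
This is bounded below on $\cH$, because finiteness of $\Rad$ makes $\cH$
uniformly bounded. Let $\tilde h$ be the first hypothesis, in a fixed enumeration
of $\cH$, with $\Gamma(\tilde h)\le\inf_\cH\Gamma+m\eps^2$. Predict
$g^+(x)=\tilde h(x)$. Since $\tilde h$ depends on $x$, the function $g^+$ need
not belong to $\cH$.

\paragraph{The learner}
Start from any $g_0\in\cH$. For $k=1,\dots,K$, where
$K=\lfloor\log_2n\rfloor-2$, let $g_k=g_{k-1}^+$, using $m=2^k$ and $2m-1$ fresh
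examples. At most $2^{K+2}\le n$ examples are used, and $L^*$ need not be known.

\begin{theorem}\label{thm:improper}
Let $\phi$ be a non-negative $H$-smooth loss of the form \eqref{eq:glm}, let
$n\ge8$, and let $\eps\ge\sqrt H\,\Rad$ be positive. For every distribution with
$L^*<\infty$,
\[
\E L(g_K)\le L^*+23\,\eps\sqrt{L^*}+2048\,\eps^2 .
\]
\end{theorem}

We first analyze a single step.

\begin{lemma}\label{lem:step}
For a fixed $g$ with $L(g)<\infty$ and any $m\le n$,
$\ \E L(g^+)\le L^*+8\eps\sqrt{nL(g)/m}+\eps^2$.
\end{lemma}
\begin{proof}
Let $y_i'$ be the label of $x_i'$, with $(x_m',y_m')$ an independent test
example. The hypothesis $\tilde h$ is a symmetric function of
$x_1',\dots,x_m'$, so by exchangeability
\[
m\,\E L(g^+)=\E\sum_{i=1}^m\phi(\tilde h(x_i'),y_i').
\]
Put $\xi_i=\phi'(g(x_i),y_i)$, $\xi_i'=\phi'(g(x_i'),y_i')$ and
$U(h)=\sum_i(\xi_i'h(x_i')-\xi_ih(x_i))$. By \eqref{eq:breg}, the sum
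$\sum_i\phi(h(x_i'),y_i')$ equals $\Gamma(h)+U(h)$ plus a term that does not
depend on $h$. So for any fixed $h\in\cH$,
\[
\sum_i\phi(\tilde h(x_i'),y_i')\le\sum_i\phi(h(x_i'),y_i')
+m\eps^2+\sup_\cH U-U(h).
\]
We have $\E U(h)=0$. Symmetrization, Lemma~\ref{lem:weights} and \eqref{eq:self}
give
\[
\E\sup_\cH U\le2\sqrt{8n}\,\Rad\,\E\|\xi\|_2
\le2\sqrt{8n}\,\Rad\sqrt{2HmL(g)}\le8\eps\sqrt{nmL(g)} .
\]
Take expectations, divide by $m$, and take the infimum over $h$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:improper}]
Let $V_k=\E L(g_k)$ and $e_k=8\eps\sqrt{n/2^k}$, so that $e_k\ge\eps$. By
Lemma~\ref{lem:step}, applied conditionally on $g_{k-1}$, and Jensen's
inequality,
\[
V_k\le L^*+e_k\sqrt{V_{k-1}}+e_k^2 .
\]
We show by induction that $\sqrt{V_k}\le\sqrt{L^*}+2e_k$. For $k=0$ this follows
from \eqref{eq:osc}, as $2\tau\le2e_0$. If it holds for $k-1$, then
$e_{k-1}=\sqrt2e_k$ gives
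\[
V_k\le L^*+e_k\sqrt{L^*}+4e_k^2\le(\sqrt{L^*}+2e_k)^2 .
\]
Use the first of these inequalities at $k=K$, where $2^K>n/8$ and hence
$e_K^2\le512\eps^2$.
\end{proof}

\section{Implications for Margin Bounds}\label{sec:margin}

For labels in $\{\pm1\}$, let $\err(h)=\Pr(Yh(X)\le0)$ and
$\herr_\gamma(h)=\frac1n|\{i:y_ih(x_i)<\gamma\}|$. The margin bound of \cite{SST}
carries the same factors as \eqref{eq:sst}. Sharper bounds are known for
halfspaces \cite{LS} and for voting classifiers \cite{Hogsgaard}; the latter
proof also uses a Rademacher argument. A margin involves essentially one scale,
and our method gives a single logarithm for every class.

\begin{theorem}\label{thm:margin}
Fix $\gamma>0$ and $\delta\in(0,1)$, and let $\rho=\Rad(\cH)/\gamma>0$. With
probability at least $1-\delta$, every $h\in\cH$ satisfies
\[
\sqrt{\err(h)}\le\sqrt{\herr_\gamma(h)}
+C\rho\sqrt{\log\Big(e+\frac1{\herr_\gamma(h)+\rho^2}\Big)}
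+C\sqrt{\frac{\log(2/\delta)}n}.
\]
\end{theorem}
\begin{proof}
The claim is trivial if $\rho>1$ or if $\gamma>\sup_{h,x}|h(x)|$. So assume
neither holds. Khintchine's inequality, applied to one repeated point, then gives
$\rho^2\ge1/(2n)$. Let $g_h(x,y)=\min\{1,(1-yh(x)/\gamma)_+\}$, and in this proof
put $f_h=g_h^4$. Then $\err(h)\le Pf_h$ and $P_nf_h\le\herr_\gamma(h)$.

By Lemma~\ref{lem:weights} and (F1), the vectors $(g_h(z_i))_{i\le n}$ form a
$\sqrt{8n}\rho$-regular set in the sense of Appendix~\ref{app:cover}. For
$s\in[0,1]$ write
\[
s^4=\sum_{a=1/2,\,1/4,\dots}32a^3\psi_a(s),\qquad
\psi_a(s)=\frac{\min\{s,2a\}^4-\min\{s,a\}^4}{32a^3}.
\]
If $P_nf_h\le r$, at most $16nr/a^4$ of the values $g_h(z_i)$ exceed $a/2$. Apply
Lemma~\ref{lem:scale} to each $\psi_a$ and sum the geometric series in $a$:
\[
\tfrac1n\,w\big(\{(f_h(z_i))_i:P_nf_h\le r\}\big)\le C\rho\sqrt{r\log(e+1/r)} .
\]
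Let $r_j=2^{1-j}$ for $j\ge0$. Apply Lemma~\ref{lem:local} and (F3), with both
signs, to each nonempty class $\{f_h:Pf_h\le r_j\}$, taking $M=1$, $v=r_j$ and
$x=\log(8/\delta)+j$. Note that $j/n\le C\rho^2\log(e+1/r_j)$. For each $h$ choose
$j$ with $r_j/2<Pf_h+\rho^2\le r_j$. As in the proof of Theorem~\ref{thm:main},
with probability at least $1-\delta$ every $h$ satisfies
\[
\big|\sqrt{Pf_h}-\sqrt{P_nf_h}\big|
\le C\rho\sqrt{\log\big(e+1/(Pf_h+\rho^2)\big)}+C\sqrt{\log(2/\delta)/n}.
\]
If $Pf_h\le\herr_\gamma(h)$ there is nothing to prove. Otherwise replace $Pf_h$ by
$\herr_\gamma(h)$ inside the logarithm.
\end{proof}

\section{Discussion}

Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case optimistic
rate of proper learning up to absolute constants, which we have not tried to
optimize. The factor $\Lambda^2$ has two sources. One logarithm comes from
undersampled points, as in binary classification. The other counts the scales at
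which a real-valued class can exploit such points simultaneously. For the squared
loss, Theorem~\ref{thm:improper} shows that both are a cost of predicting with a
member of $\cH$.

Two questions about improper learning remain open here. We do not know whether
the logarithms can be removed for every smooth loss, since our argument needs the
remainder in \eqref{eq:breg} to be free of the label. We have also not proved a
version of Theorem~\ref{thm:improper} with optimal dependence on a confidence
parameter.

\appendix

\section{Covering Level Sets through Rademacher Complexity}\label{app:cover}

For $\tau>0$, call a nonempty set $T\subset\R^n$ \emph{$\tau$-regular} if
\[
\E\sup_{t\in T}\sum_{s=1}^m\sigma_st_{i_s}\le\tau\sqrt m
\qquad\text{for all $m\le n$ and all $i_1,\dots,i_m\in[n]$,}
\]
with repetitions allowed. Regularity passes to nonempty subsets and, by (F1), to
images under coordinatewise $1$-Lipschitz maps. The case $m=1$ gives
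$\|t-t'\|_\infty\le2\tau$ for $t,t'\in T$. We write $A_u(t)=\{i:t_i>u\}$.

\subsection{Capturing Most of a Level Set}

\begin{lemma}\label{lem:cover}
Let $T$ be $\tau$-regular, and let $u\in\R$, $\eta>0$ and $k\ge1$. Suppose that
$|A_u(t)|\le k$ for all $t\in T$. Then there is a family $\mathcal D$ of subsets
of $[n]$, each of size at most $k$, such that
\[
\log|\mathcal D|\le C(1+\tau^2/\eta^2)\log(e+n/k)
\]
and every $t\in T$ has some $D\in\mathcal D$ with
$|A_{u+\eta}(t)\setminus D|\le k/16$.
\end{lemma}
\begin{proof}
Replacing $k$ by $\min\{\lfloor k\rfloor,n\}$, we may assume that $k\in[n]$. Let
$m=\lceil2^{16}\tau^2/\eta^2\rceil$. If $m>n$, take all sets of size at most $k$;
there are at most $2^m$ of them. So assume $m\le n$.

For $t\in T$ let $g_t(i)=\min\{1,(t_i-u)_+/\eta\}$, and choose a set
$D_t\supseteq A_u(t)$ of size exactly $k$. Then $g_t$ vanishes outside $D_t$.
Call a sequence $(i_1,\dots,i_m)\in D_t^m$ \emph{good for $t$} if
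\[
\sup_{t'\in T}\Big(\frac1k\sum_{i\in D_t}|g_t(i)-g_{t'}(i)|
-\frac1m\sum_{s=1}^m|g_t(i_s)-g_{t'}(i_s)|\Big)\le\frac1{64}.
\]
The supremum is non-negative, as $t'=t$ shows. For a uniformly random sequence,
symmetrization, (F1) and regularity bound its mean by
$2\tau/(\eta\sqrt m)\le1/128$. So at least $k^m/2$ sequences are good for $t$.

Divide $[0,1]$ into $64$ intervals of equal length. A \emph{record} of $t$
consists of a sequence that is good for $t$, together with the list of intervals
containing $g_t(i_1),\dots,g_t(i_m)$. Each $t$ has at least $k^m/2$ records, and
at most $(64n)^m$ records are possible in all. Suppose that $t$ and $t'$ share a
record. Goodness for $t$ gives $\sum_{i\in D_t}|g_t(i)-g_{t'}(i)|\le k/32$, and
goodness for $t'$ gives the same bound on $D_{t'}$. Hence
$\|g_t-g_{t'}\|_1\le k/16$.

It follows that a set $T_0\subset T$ with $\|g_t-g_{t'}\|_1>k/16$ for all distinct
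$t,t'\in T_0$ has at most $2(64n/k)^m$ elements. Take a maximal such set, and let
$\mathcal D=\{D_{t'}:t'\in T_0\}$. Every $t\in T$ has some $t'\in T_0$ with
$\|g_t-g_{t'}\|_1\le k/16$. On $A_{u+\eta}(t)\setminus D_{t'}$ we have $g_t=1$ and
$g_{t'}=0$, so this set has at most $k/16$ elements.
\end{proof}

\subsection{The Complexity of a Single Scale}

\begin{lemma}\label{lem:scale}
Let $T$ be $\tau$-regular, let $a,k>0$, and suppose that $|A_{a/2}(t)|\le k$ for
all $t\in T$. Let $\psi:\R\to[0,a]$ be $1$-Lipschitz and zero on $(-\infty,a]$.
Then, with $\psi$ applied to each coordinate,
\[
w(\psi(T))\le C\tau\sqrt{k\log(e+n/k)} .
\]
\end{lemma}
\begin{proof}
For $j\ge0$ let $u_j=a(1-2^{-j-1})$ and $k_j=16^{-j}k$. Let $W_j$ be the supremum
of $w(\psi(U))$ over all $\tau$-regular $U\subset\R^n$ with $|A_{u_j}(t)|\le k_j$
for all $t\in U$. We must bound $W_0$. If $k_j<1$, no coordinate exceeds $u_j<a$,
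so $W_j=0$.

Suppose $k_j\ge1$ and take such a set $U$. Apply Lemma~\ref{lem:cover} with
$u=u_j$ and $\eta=u_{j+1}-u_j=a2^{-j-2}$. Then $U$ is the union of the sets
\[
U_D=\{t\in U:|A_{u_{j+1}}(t)\setminus D|\le k_{j+1}\},\qquad D\in\mathcal D .
\]
Consider a nonempty $U_D$. By regularity and (F1), the coordinates in $D$
contribute at most $\tau\sqrt{k_j}$ to $w(\psi(U_D))$. Setting these coordinates
to zero turns $U_D$ into a set allowed in the definition of $W_{j+1}$. Hence
$w(\psi(U_D))\le\tau\sqrt{k_j}+W_{j+1}$.

Two vectors of $\psi(U)$ differ in at most $2k_j$ coordinates, and in each by at
most $\min\{a,2\tau\}$. Moreover
$\min\{a,2\tau\}^2(1+\tau^2/\eta^2)\le C4^j\tau^2$. So (F2) gives
\[
W_j\le W_{j+1}+C\tau2^j\sqrt{k_j\log(e+n/k_j)}
\le W_{j+1}+C\tau2^{-j}\sqrt{(j+1)\,k\log(e+n/k)} .
\]
Summing over $j$ proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

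We may assume that $V(r)$ is nonempty. Write $V(r)=\{t^2:t\in T\}$, where
$T\subset[0,\sqrt b]^n$ and squares are taken coordinatewise. By \eqref{eq:reg},
$T$ is $\tau$-regular with $\tau=2\sqrt n\,\eps$. Every $t\in T$ has
$\|t\|_2^2\le nr$.

\paragraph{Splitting the square into scales}
Let $J$ be the least positive integer with $4^J\ge\min\{n,b/r\}$, so that
$J\le C\Lambda(r)$. Put $a_j=2^j\sqrt r$. All coordinates of vectors in $T$ lie in
$[0,a_J]$, and on this interval
\begin{equation}\label{eq:split}
s^2=\min\{s,a_0\}^2+\sum_{j=0}^{J-1}4a_j\psi_j(s),\qquad
\psi_j(s)=\frac{\min\{s,2a_j\}^2-\min\{s,a_j\}^2}{4a_j}.
\end{equation}
Each $\psi_j$ satisfies the conditions of Lemma~\ref{lem:scale} with $a=a_j$. The
first term is $2\sqrt r$-Lipschitz for $s\ge0$, so it contributes at most
$2\tau\sqrt{nr}$ on any subset of $T$.

\paragraph{Fixing the mass at each scale}
For $t\in T$,
\[
\sum_{j=0}^{J-1}a_j^2\,|A_{a_j/2}(t)|=\sum_{i=1}^n\ \sum_{j<J:\,a_j<2t_i}a_j^2
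\le\frac{16}3\|t\|_2^2\le6nr .
\]
Define the \emph{profile} of $t$ by
\[
p_j(t)=1+\big\lfloor J4^j|A_{a_j/2}(t)|/n\big\rfloor,\qquad0\le j<J .
\]
These are $J$ positive integers with sum at most $7J$, so at most
$\binom{7J}{J}\le2^{7J}$ profiles occur. Let $T_p$ be the set of vectors with
profile $p$. On $T_p$ we have $|A_{a_j/2}(t)|\le k_j$, where $k_j=p_jn/(J4^j)$.
Also $\log(e+n/k_j)\le\log(e+J4^J)\le CJ$. By \eqref{eq:split},
Lemma~\ref{lem:scale} and Cauchy--Schwarz,
\[
w(\{t^2:t\in T_p\})\le2\tau\sqrt{nr}+C\tau\sum_{j=0}^{J-1}a_j\sqrt{k_jJ}
=\tau\sqrt{nr}\Big(2+C\sum_{j=0}^{J-1}\sqrt{p_j}\Big)\le C\tau\sqrt{nr}\,J .
\]

\paragraph{Combining the profiles}
For $t,t'\in T$ we have
$\|t^2-t'^2\|_2\le\|t-t'\|_\infty\|t+t'\|_2\le4\tau\sqrt{nr}$. By (F2), taking the
union over the profiles adds at most $C\tau\sqrt{nrJ}$. Therefore
\[
w(V(r))\le C\tau\sqrt{nr}\,J\le Cn\,\eps\sqrt r\,\Lambda(r),
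\]
which is the statement of the lemma. \qed

\end{document}
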